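# A Short Proof of Convergence for Bayesian Conditional Density Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that conditional density filtering (C-DF) tracks the posterior distribution in total variation. The proof consists of one identity and one upper limit, and uses no coupling, ergodicity coefficient or series. The convergence theorem of Qamar, Guhaniyogi and Dunson first needs a correction: its condition on the number of iterations omits a factor of two, and as printed the theorem fails for an ordinary Gibbs sampler. We keep its three numbered hypotheses and its conclusion, and replace that condition by a necessary and sufficient one. The proof therefore covers every choice of mixing bounds and iteration counts for which the original statement is true.

## 1 Introduction

When data arrive in a stream, the posterior distribution changes with every observation, and restarting a Markov chain each time is expensive. A cheaper strategy is to continue the current chain for a few steps with an updated kernel. C-DF (Qamar et al., 2014) does this with approximate kernels, in which some parameters are replaced by point estimates. Its main guarantee, Theorem 6.3 of that paper, asserts that the distance between the law of the chain and the exact posterior tends to zero.

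Several arguments have been given for results of this kind. Yang and Dunson (2013) use couplings to turn a one-step mixing bound into an $n$-step bound, to turn that into a contraction, and to follow a moving target. Qamar et al. (2014) import this contraction, unroll the resulting recursion, and pass to the limit in a geometrically weighted sum. However, the imported $n$-step bound is incorrect. Another approach uses the ergodicity coefficient of Dobrushin (1956). In this way Truquet (2016) treats locally stationary chains and Walton (2020) proves an adiabatic theorem for finite chains. Both also unroll a recursion and estimate a weighted sum, and both assume that the kernels themselves vary slowly, which the C-DF theorem does not.

We propose a proof that goes directly from the one-step bound to the limit. Subtracting a constant from a test function gives a contraction, and the upper limit $L$ of the error then satisfies $L\le\epsilon L$ with $\epsilon<1$. Both devices are standard. In particular, the subtraction is the familiar way to show that the $L^1$ distance to stationarity is submultiplicative (Montenegro, n.d., Lemma 7.2; see also Levin et al., 2009, Section 4.4). Our contribution is to show that these two steps prove the C-DF theorem over its exact range of validity. **We do not prove the statement exactly as printed, because it is false.**

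Section 2 describes the sampler and the original claim. Section 3 presents two examples, the first of which refutes that claim. Section 4 states the corrected theorem and its converse, and Section 5 concludes. Proofs appear in Appendix A. The proof of the main theorem comes first there and depends on no other result.

## 2 The C-DF sampler

### 2.1 Notation and transition kernel

For a finite signed measure $\sigma$ and a Markov kernel $T$ on $\mathbb R^p$, write
$$
\sigma(h)=\int h\,d\sigma,\qquad Th(\Theta)=\int h(\Theta')\,T(\Theta,d\Theta'),\qquad (\sigma T)(h)=\sigma(Th).
$$
We use the norm $\|\sigma\|=\sup_{|h|\le1}|\sigma(h)|$, with $h$ measurable. For densities this is the $L^1$ norm. We set $\operatorname{sgn}0=1$.

Let $\pi_t$ be the posterior distribution of $\Theta=(\Theta_1,\Theta_2)$ at time $t$. The data and the estimates $\widehat\Theta_{1,t},\widehat\Theta_{2,t}$ are regarded as given. Put
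$$
f_t(\Theta)=\pi_t(\Theta_1\mid\widehat\Theta_{2,t-1})\;\pi_t(\Theta_2\mid\widehat\Theta_{1,t-1}).
$$
The C-DF kernel $T_t$ updates the two blocks independently. It applies a Gibbs sweep targeting the first factor of $f_t$, and either a Gibbs sweep or a Metropolis–Hastings step targeting the second. Starting from any law $\mu_0$ and making $n_t\ge1$ iterations at time $t$ gives the laws
$$
\mu_t=\mu_{t-1}T_t^{n_t}.
$$

### 2.2 The original convergence claim

Let $\alpha_t\in(0,1)$. Theorem 6.3 of Qamar et al. (2014) assumes

- **(i)** $\sup_\Theta\|T_t(\Theta,\cdot)-f_t\|\le2\alpha_t$ for all $t$;
- **(ii)** $\|f_t-f_{t-1}\|\to0$;
- **(iii)** $\|f_t-\pi_t\|\to0$.

It concludes that $\|\mu_t-\pi_t\|\to0$ provided that, for some $\epsilon\in(0,1)$,
$$
\alpha_t^{n_t}<\epsilon\quad\text{for all large }t. \tag{P}
$$
We call the sequence $(\alpha_t,n_t)_{t\ge1}$ a *schedule*.

**Remark.** Qamar et al. use $d_{TV}$ both for the distance above and for half of it. We follow Yang and Dunson (2013), from whom (i) is taken. The other convention weakens (i), so the counterexample below applies to both. Theorems 4.1 and 4.3 also cover both: their proofs use only $\alpha_t>0$, so one may replace $\alpha_t$ by $2\alpha_t$ throughout.

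## 3 Illustrating examples

In both examples the two blocks are independent a posteriori. Hence $f_t=\pi_t$ whatever estimates are used, and (iii) holds. Both kernels have positive densities on the parameter space, so neither is reducible or periodic.

### 3.1 Gibbs sampling in a sign model

Let $\Theta_1=(u,v)$ and $\Theta_2=w$ have the uniform prior on $[-1,1]^3$. The observations are independent,
$$
y_t\sim\mathrm N(\operatorname{sgn}u\,\operatorname{sgn}v,\;1),
$$
and the true parameter has $u,v>0$. Each iteration draws $u$, $v$ and $w$ in turn from their full conditionals.

**Proposition 3.1.** *Take $\alpha_t=1/2$ and $n_t=t$, and start at any point with $v>0$. Then (P) holds. For almost every data sequence, (i)–(iii) hold and $\inf_t\|\mu_t-\pi_t\|>0$.*

**Remark.** The posterior concentrates on two quadrants of equal mass. A kernel that almost never moves between them still satisfies (i) with $\alpha_t=1/2$. Thus (i) does not give the rate $\alpha_t^n$ asserted in Lemma 3.2 of Yang and Dunson (2013), on which the original proof relies.

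### 3.2 Metropolis–Hastings in the normal location model

Let $\Theta_1=w$ and $\Theta_2=\theta$ have independent $\mathrm N(0,1)$ priors, with independent observations $y_t\sim\mathrm N(\theta,1)$. Then
$$
\pi_t=\mathrm N(0,1)\otimes\gamma_t,\qquad \gamma_t=\mathrm N\Big(b_t,\frac1{t+1}\Big),\qquad b_t=\frac{y_1+\dots+y_t}{t+1}.
$$
Put $s_t(\theta)=\operatorname{sgn}(\theta-b_t)$, so that $\gamma_t(s_t)=0$. Given $\lambda_t\in(0,1)$, draw $w$ from its full conditional $\mathrm N(0,1)$ and propose $\theta'$ from
$$
Q_t(\theta,d\theta')=\{1+\lambda_t s_t(\theta)s_t(\theta')\}\,\gamma_t(d\theta').
$$
The measure $\gamma_t(d\theta)Q_t(\theta,d\theta')$ is symmetric, so the proposal is always accepted. Since $s_t^2=1$, we have
$$
\|T_t(\Theta,\cdot)-f_t\|=\lambda_t,\qquad \nu Q_t^n=\{1+\lambda_t^n\,\nu(s_t)\,s_t\}\,\gamma_t \tag{1}
$$
for every probability measure $\nu$ and every $n\ge1$. The second formula follows by induction on $n$. Here (i) holds with $2\alpha_t=\lambda_t$, and the error decays at exactly the rate $(2\alpha_t)^n$.

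## 4 Convergence behavior of C-DF

### 4.1 Main convergence result

Section 3.2 suggests that the contraction to be expected at time $t$ is
$$
c_t=\min(1,2\alpha_t)^{n_t}.
$$

**Theorem 4.1.** *Assume (i), (ii) and (iii). Suppose that there are an integer $m\ge1$ and $\epsilon\in(0,1)$ such that*
$$
c_{t+1}c_{t+2}\cdots c_{t+m}\le\epsilon\quad\text{for all large }t. \tag{W}
$$
*Then $\|\mu_t-\pi_t\|\to0$ for every initial law $\mu_0$.*

**Remark.** The case $m=1$ is the original theorem with the factor of two restored, that is, with $(2\alpha_t)^{n_t}<\epsilon$ in place of (P). If $\limsup_t\alpha_t<1/2$, then (W) holds for all choices of $n_t\ge1$, and the original statement is true as printed.

**Remark.** The proof gives $\|\mu_t-f_t\|\to0$ without using (iii). Under the remaining assumptions, (iii) is therefore equivalent to the conclusion.

One may instead keep (P) and strengthen (i) to Dobrushin's pairwise condition. The same proof applies, with a different constant subtracted.

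**Proposition 4.2.** *Assume (ii), (iii), (P) and $\sup_{\Theta,\Theta'}\|T_t(\Theta,\cdot)-T_t(\Theta',\cdot)\|\le2\alpha_t$ for all $t$. Then $\|\mu_t-\pi_t\|\to0$ for every $\mu_0$.*

### 4.2 Necessity of the schedule condition

**Theorem 4.3.** *Suppose that a schedule satisfies (W) for no $m\ge1$ and $\epsilon\in(0,1)$. Then there are data $y_t$ and constants $\lambda_t$ for which the sampler of Section 3.2, started from the prior, satisfies (i)–(iii) and*
$$
\limsup_{t\to\infty}\|\mu_t-\pi_t\|\ge1/8 .
$$

**Remark.** For a given schedule, (i)–(iii) thus guarantee convergence of C-DF if and only if (W) holds. Passing from (P) to (W) loses only schedules for which the original implication is false. Condition (W) expresses uniform exponential stability of the recursion $z_t=c_tz_{t-1}$, and the equivalence is analogous to Bohl–Perron theorems for difference equations (see Braverman and Karabash, 2012). The additional point here is that the obstruction is realized by actual posteriors and C-DF kernels.

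## 5 Summary and future work

Convergence of C-DF follows from one identity and one upper limit. The original iteration condition is insufficient, and (W) is its exact replacement. When $\alpha_t\ge1/2$ for all large $t$, no number of iterations makes (i)–(iii) sufficient, although particular samplers may still converge. It would be useful to identify model assumptions that cover this range. As in the original theorem, (ii) and (iii) are hypotheses that must be checked in each application.

## Appendix

### A Proofs

*Proof of Theorem 4.1.* Redrawing a coordinate from its conditional law preserves the joint law, and a Metropolis–Hastings step preserves its target by detailed balance. Each block update therefore preserves its factor of $f_t$, so $f_tT_t=f_t$. For a probability measure $\mu$, the difference $\mu-f_t$ has mass zero. Hence, for every $|h|\le1$ and every constant $a$,
$$
(\mu T_t-f_t)(h)=(\mu-f_t)(T_th-a). \tag{2}
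$$
We have $|T_th|\le1$, and $|T_th-f_t(h)|\le2\alpha_t$ by (i). Taking $a=0$ and $a=f_t(h)$ gives
$$
\|\mu T_t-f_t\|\le\min(1,2\alpha_t)\,\|\mu-f_t\|.
$$
Put $e_t=\|\mu_t-f_t\|\le2$. Applying this bound $n_t$ times and then using (ii),
$$
e_t\le c_t\|\mu_{t-1}-f_t\|\le c_te_{t-1}+o(1).
$$
Since $m$ is fixed and $c_t\le1$, (W) gives $e_{t+m}\le\epsilon e_t+o(1)$. The finite number $L=\limsup_te_t$ thus satisfies $L\le\epsilon L$, so $L=0$. By (iii), $\|\mu_t-\pi_t\|\le e_t+\|f_t-\pi_t\|\to0$. ∎

*Proof of Proposition 4.2.* For $|h|\le1$, the values of $T_th$ now lie in an interval of length $2\alpha_t$. Taking $a$ in (2) to be its midpoint gives Dobrushin's inequality $\|\mu T_t-f_t\|\le\alpha_t\|\mu-f_t\|$. By (P) and (ii), $e_t\le\epsilon e_{t-1}+o(1)$, and we conclude as above. ∎

*Proof of Proposition 3.1.* Condition (P) holds because $\alpha_t^{n_t}=2^{-t}$. Put $S_t=y_1+\dots+y_t$ and $r_t=\tanh S_t$. The likelihood is proportional to $\exp(S_t\operatorname{sgn}u\operatorname{sgn}v)$, so on $[-1,1]^3$,
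$$
f_t(\Theta)=\pi_t(\Theta)=\tfrac18(1+r_t\operatorname{sgn}u\operatorname{sgn}v).
$$
The successive draws $u',v',w'$ have densities
$$
\tfrac12(1+r_t\operatorname{sgn}u'\operatorname{sgn}v),\qquad \tfrac12(1+r_t\operatorname{sgn}u'\operatorname{sgn}v'),\qquad \tfrac12 \tag{3}
$$
on $[-1,1]$. Their product is $(1+r_t\operatorname{sgn}u'\operatorname{sgn}v)f_t(\Theta')$. Therefore
$$
\|T_t(\Theta,\cdot)-f_t\|=|r_t|<1=2\alpha_t,\qquad \|f_t-f_{t-1}\|=|r_t-r_{t-1}|.
$$
Almost surely $S_t/t\to1$ and $S_t\ne0$ for all $t\ge1$. On this event $r_t\to1$, so (i)–(iii) hold.

By (3), an iteration at time $t$ multiplies the mean of $\operatorname{sgn}v$ by $r_t^2$. The posterior mean of $\operatorname{sgn}v$ is zero. Hence
$$
\|\mu_t-\pi_t\|\ge\mu_t(\operatorname{sgn}v)=\prod_{j=1}^t r_j^{2j}\ge\prod_{j=1}^\infty r_j^{2j}.
$$
No factor vanishes, and $1-r_j^{2j}\le j(1-r_j^2)\le4je^{-2S_j}\le4je^{-j}$ for large $j$. These bounds are summable, so the infinite product is positive. ∎

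*Proof of Theorem 4.3.* Since (W) fails, for each $k$ there are arbitrarily late blocks of $k$ consecutive times over which the product of the $c_t$ exceeds $1/2$. Choose successive disjoint blocks $I_2,I_3,\ldots\subset\{2,3,\dots\}$ of this kind, with $|I_k|=k$. Set
$$
\lambda_t=\min(1,2\alpha_t)\,(1-2^{-t})^{1/n_t}\in(0,1).
$$
Then (i) holds by (1), and
$$
\prod_{t\in I_k}\lambda_t^{n_t}\ge\frac12\Big(1-\sum_{t\ge2}2^{-t}\Big)=\frac14. \tag{4}
$$

Let $\delta_t=1/k$ on $I_k$ and $\delta_t=0$ outside the blocks, so that $\delta_t\to0$. With $\Phi$ the standard normal distribution function, define
$$
q_t=\Phi^{-1}\Big(\frac{1+\delta_t}2\Big),\qquad b_0=0,\qquad b_t=b_{t-1}-\frac{q_t}{\sqrt t}.
$$
The data $y_t=(t+1)b_t-tb_{t-1}$ produce these posterior means. The map $\theta\mapsto\sqrt t\,(\theta-b_{t-1})$ sends $\gamma_{t-1}$ to $\mathrm N(0,1)$ and $\gamma_t$ to $\mathrm N(-q_t,\,t/(t+1))$. Since $q_t\to0$, Scheffé's lemma gives (ii). Condition (iii) holds because $f_t=\pi_t$.

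By (1), $\mu_t=\mathrm N(0,1)\otimes\nu_t$, where
$$
\nu_t=(1+x_ts_t)\gamma_t,\qquad x_0=0,\qquad x_t=\lambda_t^{n_t}\nu_{t-1}(s_t).
$$
In particular, $\nu_t(s_t)=x_t$ and $\|\mu_t-\pi_t\|=|x_t|$. The function $s_t-s_{t-1}$ equals $2$ on $[b_t,b_{t-1})$ and vanishes elsewhere. This interval has $\gamma_{t-1}$-mass $\delta_t/2$, and $s_{t-1}=-1$ on it. Thus $\nu_{t-1}(s_t)=x_{t-1}+\delta_t(1-x_{t-1})$, and
$$
x_t=\lambda_t^{n_t}\{\delta_t+(1-\delta_t)x_{t-1}\}.
$$
It follows that $x_t\ge0$ for all $t$.

Fix $k$, and let $\Lambda_j\le1$ be the product of $\lambda_t^{n_t}$ over the first $j$ times in $I_k$. By induction on $j$, the value of $x_t$ at the $j$th time is at least $\Lambda_j\{1-(1-1/k)^j\}$. By (4), at the last time of every block,
$$
\|\mu_t-\pi_t\|\ge\tfrac14\{1-(1-1/k)^k\}\ge\tfrac14(1-e^{-1})>\tfrac18 .\qquad ∎
$$

## References

Braverman, E. and I. Karabash (2012). Bohl–Perron-type stability theorems for linear difference equations with infinite delay. *Journal of Difference Equations and Applications* 18.

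Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains, I. *Theory of Probability and Its Applications* 1, 65–80.

Levin, D. A., Y. Peres, and E. L. Wilmer (2009). *Markov Chains and Mixing Times*. American Mathematical Society.

Montenegro, R. (n.d.). Lecture 7: Exponential decay and lower bounding mixing time. Course notes, faculty.uml.edu/rmontenegro/8843/notes/lecture7.pdf.

Qamar, S., R. Guhaniyogi, and D. B. Dunson (2014). Bayesian conditional density filtering. arXiv:1401.3632. Statements and numbering refer to the version dated July 15, 2015.

Truquet, L. (2016). Local stationarity and time-inhomogeneous Markov chains. arXiv:1610.01290.

Walton, N. (2020). An adiabatic theorem for policy tracking with TD-learning. arXiv:2010.12848.

Yang, Y. and D. B. Dunson (2013). Sequential Markov chain Monte Carlo. arXiv:1308.3861.
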